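\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\lexpr}{\mathrm{\ell Expr}}
\newcommand{\wrel}{\mathrm{wRel}}
\newcommand{\clo}[1]{\overline{\langle #1\rangle}}
\DeclareMathOperator{\vcsp}{VCSP}
\DeclareMathOperator{\wpol}{wPol}
\DeclareMathOperator{\imp}{Imp}
\DeclareMathOperator{\mon}{Mon}
\DeclareMathOperator{\ar}{ar}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\cut}{cut}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Local Expressibility of Piecewise Linear Cost Functions\\
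and the Continuum Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every existential second-order sentence about the real field, such as the
continuum hypothesis, we construct a piecewise linear cost function over $\R^2$
whose local expressive power equals the closure of its expressive power if, and
only if, the sentence is true. We also show that local expressibility for finite
piecewise linear languages is $\Pi^1_1$-complete over $\Q$ and
$\Pi^2_1$-complete over $\R$. Both results use discontinuous cost functions.
\end{abstract}

\section{Introduction}

A constraint satisfaction problem (CSP) asks whether finitely many variables can
be given values that meet a list of requirements. In a \emph{valued} CSP (VCSP)
the requirements are replaced by cost functions, and one asks whether their sum
can be brought below a threshold. The admissible cost functions form a
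\emph{language} $\Gamma$, which is \emph{finite-valued} if all costs are real
numbers. Reductions between VCSPs are usually obtained by adding up cost
functions and minimising over auxiliary variables. The functions that arise in
this way form the \emph{expressive power} $\langle\Gamma\rangle$.

Over a finite domain, a cost function belongs to the closure $\clo\Gamma$ of the
expressive power exactly when all \emph{weighted polymorphisms} of $\Gamma$
improve it~\cite{CCCJZ,FZ}. Algebraic tools of this kind led to the complexity
classification of finite-valued CSPs over finite domains~\cite{TZ}.

Schneider and Viola~\cite{SV} treated domains of arbitrary cardinality. They
proved that the cost functions improved by all weighted polymorphisms of
$\Gamma$ are those in the \emph{local expressive power} $\lexpr(\Gamma)$, a set
that contains $\clo\Gamma$. They asked whether the local expressive power
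exceeds the expressive power, with the aim of deciding whether weighted
polymorphisms govern complexity. The definition of $\lexpr(\Gamma)$ still
quantifies over all operations on the domain. One would therefore like to
improve their theorem by replacing $\lexpr(\Gamma)$ with $\clo\Gamma$ or,
failing that, with some other description that avoids this quantifier.

We show that neither improvement is possible in general, even for finite
languages of piecewise linear cost functions, if discontinuities are allowed.
From any existential second-order sentence $\Phi$ about the real field we
compute a single piecewise linear cost function over $\R^2$ whose VCSP is
solvable in polynomial time. If $\Phi$ is true, then its local expressive power
is exactly the closure of its expressive power. If $\Phi$ is false, then it has
no non-zero weighted polymorphism, and it locally expresses every cost function.
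Taking the continuum hypothesis (CH) for $\Phi$, we obtain a language for which
the equality $\lexpr(\Gamma)=\clo\Gamma$ is independent of ZFC, provided that
ZFC is consistent. We also give five explicit $\{0,1\}$-valued cost functions
over $\R$ for which this equality is equivalent to CH.

We further determine the logical complexity of local expressibility for finite
piecewise linear languages. It is $\Pi^1_1$-complete over $\Q$ and
$\Pi^2_1$-complete over $\R$. These are exactly the bounds given by one
universal quantifier over operations. In particular, over $\R$ no parameter-free
criterion that quantifies only over integers and real numbers is correct. For
\emph{continuous} piecewise linear languages over the reals the problem drops to
$\Pi^1_2$.

Piecewise linear VCSPs were studied in~\cite{BMV}. The closest earlier negative
results that we know of concern classical CSPs. Bodirsky, Hils, and
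Martin~\cite{BHM} showed that polymorphisms characterise primitive positive
definability in general only after one passes to highly saturated structures and
to operations of infinite arity. They note that CH provides convenient saturated
models, and then eliminate its use. Here the domain is fixed, and CH cannot be
eliminated. The link between definability and the extension of finite maps is
standard in that setting, as is the use of the relation $x=y\vee u=v$
(see~\cite{BHM}); Section~\ref{sec:maps} adapts both to cost functions. Our
reductions pass through homomorphisms between definable structures, whose
existence was shown to be undecidable, for structures definable from equality,
in~\cite{KLOT}. The example with five cost functions rests on a theorem of
Erd\H{o}s and Kakutani~\cite{EK}. A separate line of work~\cite{BSL,BBS} studies
countable languages with an oligomorphic automorphism group. Our languages lie
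outside that class.

\section{Preliminaries and Notation}

We work in ZFC and use the notation of~\cite{SV}. Let $D$ be an infinite set. We
write $\wrel_D$ for the set of all \emph{cost functions} $D^r\to\R$ with
$r\geq1$, and $\mathcal O_D^{(k)}$ for the set of $k$-ary operations on $D$. The
projections are $e^{(k)}_1,\dots,e^{(k)}_k$. Maps are applied to tuples
componentwise. The \emph{penalty} of a relation $R\subseteq D^r$ is the cost
function
\[
\chi_R(x):=\begin{cases}0&\text{if }x\in R,\\1&\text{otherwise.}\end{cases}
\]

The letter $K$ stands for $\Q$ or $\R$. A subset of $K^n$ is \emph{semilinear}
if it is defined by a Boolean combination of linear inequalities with rational
coefficients. A cost function of arity $r$ over $K^d$ is \emph{piecewise linear}
if $K^{dr}$ can be partitioned into finitely many semilinear sets on each of
which the function is affine with rational coefficients. Such a function has a
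finite description, and its infimum is rational or $-\infty$. It need not be
continuous.

\subsection{Valued Constraint Satisfaction Problems}

A \emph{language} is a set $\Gamma\subseteq\wrel_D$. For finite $\Gamma$, an
instance of $\vcsp(\Gamma)$ consists of a rational threshold and a finite sum of
functions from $\Gamma$ applied to variables. The question is whether some
assignment has cost strictly below the threshold.

As an example, let $\cut$ be the binary cost function over $\R^2$ that is $0$ if
exactly one of its arguments has a negative second coordinate, and $1$
otherwise. Then $\vcsp(\{\cut\})$ encodes \textsc{Max-Cut} and is NP-hard.

\subsection{Expressive Power and Weighted Polymorphisms}

The \emph{expressive power} $\langle\Gamma\rangle$ consists of the cost
functions of the form $\rho(x)=\inf_y\phi(x,y)$, where $\phi$ is a rational
constant plus a non-negative rational combination of functions from $\Gamma$,
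applied to entries of the finite tuples $x$ and $y$. Its closure under pointwise
convergence is $\clo\Gamma$. By renaming auxiliary variables one sees that
$\langle\langle\Gamma\rangle\rangle=\langle\Gamma\rangle$. In each arity,
$\clo\Gamma$ is a convex cone that contains the real constants.

A $k$-ary \emph{weighting} is a finitely supported map
$\omega\colon\mathcal O_D^{(k)}\to\R$ whose values sum to $0$ and which is
negative only on projections. It \emph{improves} a cost function $\rho$ of arity
$r$ if
\[
\sum\nolimits_f\omega(f)\,\rho(f(x^1,\dots,x^k))\leq0
\qquad\text{for all }x^1,\dots,x^k\in D^r.
\]
The weightings that improve every function in $\Gamma$ are its \emph{weighted
polymorphisms} and form the set $\wpol(\Gamma)$. The cost functions improved by
all of them form the set $\imp(\wpol(\Gamma))$. We write $\delta_f$ for the map
that is $1$ at $f$ and $0$ elsewhere.

\subsection{Second-Order Sentences}

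An \emph{existential second-order sentence} has the form
$\exists X_1\cdots\exists X_m\,\theta$, where the $X_i$ are relation or function
variables and $\theta$ is a first-order sentence in
$+,\cdot,<,0,1,X_1,\dots,X_m$. We interpret such sentences in $K$.

A set of natural numbers is $\Pi^1_1$ if it is defined by a universal quantifier
over reals followed by an arithmetical formula. It is $\Pi^1_2$ if an
existential quantifier over reals is allowed after the universal one. It is
$\Pi^2_1$ if it is defined by a universal quantifier over sets of reals followed
by a formula that quantifies over reals and integers. Parameters are not
allowed. The complements form the corresponding $\Sigma$-classes, and hardness
refers to computable many-one reductions.

\begin{remark}\label{rem:eso}
The set $\N=\{0,1,\dots\}$ is the only $X\subseteq K$ such that
$X\cap K_{<1}=\{0\}$ and $x\in X\Leftrightarrow x+1\in X$ for all $x\geq0$.
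Existential second-order sentences can therefore refer to $\N$. Over $\R$ they
can also quantify over subsets of $\N$ in their first-order part, by the usual
coding in digits. Hence the set of false existential second-order sentences is
$\Pi^1_1$-hard for $K=\Q$ and $\Pi^2_1$-hard for $K=\R$.
\end{remark}

The next lemma is known; see~\cite{FG} for an exposition. It shows in particular
that CH is equivalent to an existential second-order sentence about $\R$. Put
\begin{align*}
S_{\mathrm{CH}}&:=\{x\in\R_{<0}^4\mid x_1+x_2=x_3+x_4
   \text{ and the $x_i$ are pairwise distinct}\},\\
T_{\mathrm{CH}}&:=\{y\in\R_{\geq0}^4\mid \max\nolimits_i y_i-\min\nolimits_i y_i\geq1\}.
\end{align*}

\begin{lemma}\label{lem:ch}
There is a map $F\colon\R_{<0}\to\R_{\geq0}$ with
$F(S_{\mathrm{CH}})\subseteq T_{\mathrm{CH}}$ if, and only if, CH holds. In that
case $F$ can be chosen with values in $\N$.
\end{lemma}

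\begin{proof}
Under CH, the set $\R\setminus\{0\}$ has a partition into sets $L_0,L_1,\dots$
that are each linearly independent over $\Q$~\cite{EK}. Put $F(x):=j$ for
negative $x\in L_j$. No tuple from $S_{\mathrm{CH}}$ lies within one $L_j$, so
$F$ is as required.

Suppose that CH fails, and consider any $F$. Choose disjoint sets $X,Y$ of
negative reals such that $|X|=\aleph_1$, $|Y|=\aleph_2$, and $X\cup Y$ is
linearly independent over $\Q$. For each $y\in Y$ there are $x\neq x'$ in $X$
and $j\in\N$ with $\lfloor F(x+y)\rfloor=\lfloor F(x'+y)\rfloor=j$. Two distinct
$y,y'\in Y$ have the same triple $(x,x',j)$. Then $(x+y,x'+y',x+y',x'+y)$ lies
in $S_{\mathrm{CH}}$, and its image does not lie in $T_{\mathrm{CH}}$.
\end{proof}

\section{Local Expressive Power}

\begin{definition}[\cite{SV}]
A cost function $\rho$ of arity $r$ belongs to $\lexpr(\Gamma)$ if the following
holds for all $\varepsilon>0$, all $k\geq1$, all $x^1,\dots,x^k\in D^r$, and all
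finite $\mathcal F\subseteq\mathcal O_D^{(k)}$. There is a finite sum
$\Lambda(f)=c+\sum_j\lambda_j\gamma_j(f(M_j))$, with $c\in\R$,
$\lambda_j\geq0$, $\gamma_j\in\Gamma$, and $M_j\in D^{\ar(\gamma_j)\times k}$,
such that
\[
|\rho(x^i)-\Lambda(e_i^{(k)})|\leq\varepsilon\quad(1\leq i\leq k),
\qquad
\rho(f(x^1,\dots,x^k))\leq\Lambda(f)+\varepsilon\quad(f\in\mathcal F).
\]
Here $f$ is applied to the rows of $M_j$.
\end{definition}

We use this definition only through the following result.

\begin{theorem}[{\cite[Proposition~3.3 and Theorem~4.2]{SV}}]\label{thm:sv}
For every infinite set $D$ and every $\Gamma\subseteq\wrel_D$,
\[\clo\Gamma\subseteq\lexpr(\Gamma)=\imp(\wpol(\Gamma)).\]
\end{theorem}

Thus $\lexpr(\Gamma)$ lies between $\clo\Gamma$ and $\wrel_D$. Our main result
says that an arbitrary existential second-order sentence can decide between
these two extremes.

\begin{theorem}\label{thm:main}
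From an existential second-order sentence $\Phi$ one can compute a piecewise
linear cost function $\gamma$ over $D=\R^2$ such that $\Gamma:=\{\gamma\}$ has
the following properties.
\begin{enumerate}
\item[(a)] Every $\rho\in\clo\Gamma$ satisfies
$\inf\rho=\lim_{c\downarrow0}\rho((c,0),\dots,(c,0))$. For every finite set
$\Delta\subseteq\clo\Gamma$ of piecewise linear cost functions, $\vcsp(\Delta)$
is solvable in polynomial time.
\item[(b)] If $\Phi$ is true in $\R$, then $\lexpr(\Gamma)=\clo\Gamma$.
\item[(c)] If $\Phi$ is false in $\R$, then every weighted polymorphism of
$\Gamma$ is zero, and $\lexpr(\Gamma)=\wrel_D\neq\clo\Gamma$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:ch}
There is a piecewise linear cost function $\gamma$ over $\R^2$ such that
$\vcsp(\{\gamma\})$ is solvable in polynomial time and the following are
equivalent.
\begin{enumerate}
\item[(1)] CH holds.
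\item[(2)] $\lexpr(\{\gamma\})=\clo{\{\gamma\}}$.
\item[(3)] The language $\{\gamma\}$ and the NP-hard language $\{\gamma,\cut\}$
have different sets of weighted polymorphisms.
\item[(4)] $\{\gamma\}$ has a non-zero weighted polymorphism.
\end{enumerate}
If ZFC is consistent, then each of these statements is independent of ZFC.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the sentence from Lemma~\ref{lem:ch}. Part~(b)
gives (1)$\Rightarrow$(2). By~(a) we have $\cut\notin\clo{\{\gamma\}}$, so
Theorem~\ref{thm:sv} gives (2)$\Rightarrow$(3). The implication
(3)$\Rightarrow$(4) is clear, and (c) gives (4)$\Rightarrow$(1). The
independence of CH is due to G\"odel and Cohen; see~\cite{Jech}.
\end{proof}

Our second result is a lower bound for every description of
$\imp(\wpol(\Gamma))$.

\begin{theorem}\label{thm:lower}
Consider the problem of deciding whether $\rho\in\lexpr(\Gamma)$, given a finite
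set $\Gamma$ of piecewise linear cost functions over $K$ and a piecewise linear
cost function $\rho$. This problem is $\Pi^1_1$-complete for $K=\Q$ and
$\Pi^2_1$-complete for $K=\R$. Hardness holds already for languages of at most
five $\{0,1\}$-valued cost functions and the fixed unary function
$\rho=\chi_{K_{<0}}$.
\end{theorem}

\begin{remark}
In the same setting, $\rho\in\clo\Gamma$ says that for every finite set of
tuples and every rational $\varepsilon>0$, one of countably many expressions
approximates $\rho$ on that set to within $\varepsilon$. By quantifier
elimination this condition is arithmetical over $\Q$ and $\Pi^1_1$ over $\R$. By
contrast, every set definable in second-order arithmetic reduces to local
expressibility over $\R$. Since the analytical hierarchy is strict, local
expressibility over $\R$ is not definable in second-order arithmetic. This rules
out every parameter-free criterion whose quantifiers range over objects coded by
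reals, such as sequences of expressions, countable ordinals, or Borel
operations.
\end{remark}

Discontinuities are needed for the lower bound over $\R$.

\begin{proposition}\label{prop:cont}
For finite sets $\Gamma$ of continuous piecewise linear cost functions over
$D=\R^d$ and piecewise linear $\rho$, the condition $\rho\in\lexpr(\Gamma)$ is
$\Pi^1_2$.
\end{proposition}

\begin{proof}
The $k$-ary weightings are the maps
$\sum_{j=1}^m a_j\delta_{f_j}-\sum_{i=1}^k b_i\delta_{e_i^{(k)}}$ with
$a_j,b_i\geq0$ and $\sum_ja_j=\sum_ib_i$. Given such coefficients, a cost
function $\sigma$ of arity $r$, and $w^1,\dots,w^r\in D^{k+m}$, put
\[
L_\sigma(w^1,\dots,w^r):=\sum_{j=1}^m a_j\,\sigma(w^1_{k+j},\dots,w^r_{k+j})
-\sum_{i=1}^k b_i\,\sigma(w^1_i,\dots,w^r_i).
\]
We claim that $\rho\notin\lexpr(\Gamma)$ if, and only if, there are such
coefficients and a closed set $C\subseteq D^k\times D^m$ satisfying the
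following conditions.
\begin{enumerate}
\item[(i)] $C$ projects onto $D^k$.
\item[(ii)] $L_\gamma\leq0$ on $C^{\ar(\gamma)}$ for every $\gamma\in\Gamma$.
\item[(iii)] $L_\rho$ is positive at some tuple of points of $C$ in which points
with the same projection to $D^k$ are equal.
\end{enumerate}
If a weighted polymorphism of $\Gamma$ does not improve $\rho$, let $C$ be the
closure of the graph of $(f_1,\dots,f_m)$. Condition~(ii) passes from the graph
to $C$ by continuity. Conversely, given $C$, choose a map $(f_1,\dots,f_m)$
whose graph lies in $C$ and contains the points from~(iii). The resulting
weighting improves $\Gamma$ but not $\rho$. The claim now follows from
Theorem~\ref{thm:sv}.

A closed set is coded by a real. Condition~(i) says that for every $z\in D^k$
there is an $N\in\N$ such that $C$ meets $\{z\}\times[-N,N]^{dm}$. By
compactness, the latter is arithmetical in $z$ and the code of $C$. Thus (i) and
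(ii) are $\Pi^1_1$, and $\rho\notin\lexpr(\Gamma)$ is $\Sigma^1_2$.
\end{proof}

By Shoenfield's absoluteness theorem (see~\cite{Jech}), forcing does not change
the truth of a $\Pi^1_2$ sentence. Hence, if ZFC is consistent, it does not
prove the equivalence of (1) and (3) in Corollary~\ref{cor:ch} for any
continuous piecewise linear $\gamma$.

The next two sections provide the tools for proving Theorems~\ref{thm:main}
and~\ref{thm:lower}.

\section{Partial Maps}\label{sec:maps}

Put $E:=\{(a,b,c,d)\in D^4\mid a=b\text{ or }c=d\}$. Throughout this section,
$\Gamma\subseteq\wrel_D$, and $\cR$ is a set of relations on $D$ with $E\in\cR$.

Let $X\subseteq D$. A map $g\colon X\to D$ \emph{preserves} $R\subseteq D^r$ if
$g(R\cap X^r)\subseteq R$. It is an \emph{$\cR$-map} if it preserves every
relation in $\cR$. We call it \emph{finite} if $X$ is finite, and \emph{total}
if $X=D$.

\begin{lemma}\label{lem:rigid}
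Suppose that $\chi_R\in\lexpr(\Gamma)$ for every $R\in\cR$, and that the
identity is the only total $\cR$-map. Then every weighted polymorphism of
$\Gamma$ is zero, and $\lexpr(\Gamma)=\wrel_D$.
\end{lemma}

\begin{proof}
Let $\omega\in\wpol(\Gamma)$ be $k$-ary, and let $\omega(f)\neq0$. By
Theorem~\ref{thm:sv}, $\omega$ improves $\chi_R$ for every $R\in\cR$. For
$x^1,\dots,x^k\in R$, the projections contribute $0$ to the defining inequality,
and all other terms are non-negative. Hence $f(x^1,\dots,x^k)\in R$.

Suppose that $f$ depends on two distinct coordinates $i$ and $j$. Choose
$a,b\in D^k$ that differ only at $i$, and $c,d\in D^k$ that differ only at $j$,
with $f(a)\neq f(b)$ and $f(c)\neq f(d)$. Then $(a_l,b_l,c_l,d_l)\in E$ for all
$l$, but $(f(a),f(b),f(c),f(d))\notin E$, a contradiction. So
$f=g\circ e_i^{(k)}$ for some $i$ and some $g\colon D\to D$. Taking
$x^1=\dots=x^k$ above shows that $g$ is an $\cR$-map. Thus $f$ is a projection.

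Now apply $\omega$ to $\chi_E$, with $x^i\notin E$ and all other tuples in $E$.
This gives $\omega(e_i^{(k)})\leq0$ for each $i$. The weights sum to $0$, so
$\omega=0$. The last assertion follows from Theorem~\ref{thm:sv}.
\end{proof}

An \emph{atom} is a formula $R(x_{i_1},\dots,x_{i_s})$ with $R\in\cR$. Equality
is defined by the atom $E(x,y,x,y)$. A relation is \emph{$\cR$-positive} if it
is defined by a finite disjunction of finite conjunctions of atoms. Let
$\mon(\cR)$ be the set of cost functions $\rho$ such that
$\rho(g(a))\leq\rho(a)$ for every finite $\cR$-map $g$ and every tuple $a$ over
the domain of $g$.

\begin{proposition}\label{prop:crit}
Suppose that
\begin{enumerate}
\item[(H1)] $\chi_U\in\clo\Gamma$ for every $\cR$-positive relation $U$, and
\item[(H2)] $\Gamma\subseteq\mon(\cR)$.
\end{enumerate}
Then the following hold.
\begin{enumerate}
\item[(1)] If every finite $\cR$-map extends to an $\cR$-map on each finite
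superset of its domain, then $\clo\Gamma=\mon(\cR)$.
\item[(2)] If every finite $\cR$-map extends to a total $\cR$-map, then
$\lexpr(\Gamma)=\clo\Gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first show that $\mon(\cR)\subseteq\clo\Gamma$. Let $\rho\in\mon(\cR)$ have
arity $r$, and let $Z\subseteq D^r$ be finite and non-empty. If every atom true
at a tuple $a$ is true at a tuple $b$, then $a_i\mapsto b_i$ is a well-defined
$\cR$-map, and so $\rho(b)\leq\rho(a)$. Hence for each $a\in Z$ there is a
finite conjunction $\psi_a$ of atoms that holds at $a$ and fails at every
$b\in Z$ with $\rho(b)>\rho(a)$.

Let $v_0<\dots<v_m$ be the values of $\rho$ on $Z$. Let $U_j$ be defined by the
disjunction of those $\psi_a$ with $\rho(a)\leq v_j$. Then
$U_j\cap Z=\{b\in Z\mid\rho(b)\leq v_j\}$, and therefore
\[
\rho=v_0+\sum_{j=0}^{m-1}(v_{j+1}-v_j)\,\chi_{U_j}\qquad\text{on }Z.
\]
The right-hand side belongs to $\clo\Gamma$ by~(H1). As $Z$ was arbitrary,
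$\rho\in\clo\Gamma$.

(1) Let $\rho(x)=\inf_y\phi(x,y)$ be expressed in $\Gamma$, and let $g$ be a
finite $\cR$-map defined on the entries of $a$. For any tuple $b$, extend $g$ to
the entries of $b$. By~(H2), $\rho(g(a))\leq\phi(g(a),g(b))\leq\phi(a,b)$.
Taking the infimum over $b$ gives $\rho\in\mon(\cR)$. Since $\mon(\cR)$ is
closed, it contains $\clo\Gamma$.

(2) If $g$ is a total $\cR$-map, then $\delta_g-\delta_{\mathrm{id}}$ belongs to
$\wpol(\Gamma)$ by~(H2). Hence it improves every function in $\lexpr(\Gamma)$.
By the extension hypothesis,
$\lexpr(\Gamma)\subseteq\mon(\cR)\subseteq\clo\Gamma$. The opposite inclusion is
part of Theorem~\ref{thm:sv}.
\end{proof}

\section{Semilinear Normal Forms}

Skolemisation and the classical device of interleaving digits turn a
second-order sentence into a homomorphism problem.

\begin{lemma}\label{lem:normal}
Let $I:=K\cap[0,1]$. From an existential second-order sentence $\Phi$ one can
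compute $n\geq1$ and semilinear sets $S\subseteq K_{<0}^n$ and $T\subseteq I^n$
such that $\Phi$ is true in $K$ if, and only if, there is a map
$F\colon K_{<0}\to K_{\geq0}$ with $F(S)\subseteq T$. If there is such a map,
then there is one with values in $I$.
\end{lemma}

\begin{proof}
Write $\av(x,y):=(x+y)/2$. We transform $\Phi$ in four effective steps.

First, we move to the unit interval. We may assume that all second-order
variables are relation variables, applied to first-order variables only. The map
\[
y\longmapsto\frac{2y-1}{1-|2y-1|}
\]
is a bijection from $I\setminus\{0,1\}$ to $K$. Substituting it and clearing
denominators turns each arithmetical atomic formula into a Boolean combination
of inequalities $P<Q$, where $P$ and $Q$ are polynomials with coefficients in
$\N$. For large $N$, both $P/2^N$ and $Q/2^N$ are averages of $2^N$ monomials or
zeros, and hence terms in $0,1,\av,\cdot$. After relativising the quantifiers to
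$I\setminus\{0,1\}$, we have an equivalent existential second-order sentence
over $(I;<,0,1,\av,\cdot)$.

Second, we remove multiplication. It is the only map $\mu\colon I^2\to I$ that
is non-decreasing in its second argument and satisfies
\[
\mu(x,0)=0,\qquad\mu(x,1)=x,\qquad\mu(x,\av(y,z))=\av(\mu(x,y),\mu(x,z)).
\]
Indeed, the equations determine $\mu(x,y)$ for dyadic $y$, and monotonicity
determines the remaining values. So we may quantify $\mu$ existentially and add
these conditions. We then replace relations by zero sets of functions and
introduce Skolem functions. All first-order quantifiers are now universal.

Third, we make the quantified functions unary. A constant can be written as
$f(0)$. Every function $I^k\to I$ with $k\geq1$ has the form
\[
f\bigl((g_1(x_1)+\dots+g_k(x_k))/k\bigr)
\qquad\text{with }f,g_1,\dots,g_k\colon I\to I.
\]
To see this, assign distinct sets $N_x\subseteq\N$ to the elements $x\in I$,
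using finite sets if $K=\Q$, and put $g_i(x):=\sum_{j\in N_x}10^{-(kj+i)}$. Then
$\sum_ig_i(x_i)$ determines $(x_1,\dots,x_k)$. We substitute these forms and
name nested terms by new universally quantified variables. The sentence becomes
\[
\exists f_1,\dots,f_a\colon I\to I\quad\forall y\in I^b\colon\quad
\Theta(y,f_1(y),\dots,f_a(y)),
\]
where $\Theta$ is semilinear and the $f_i$ are applied componentwise.

Fourth, we add a function $f_0$ and impose the following conditions:
\begin{itemize}
\item each of $f_0,\dots,f_a$ takes its values in $I$;
\item $f_0$ fixes $0$ and $1$, and preserves $\leq$ and the graph of $\av$;
\item $\Theta(f_0(y),f_1(y),\dots,f_a(y))$ holds for all $y\in I^b$.
\end{itemize}
The second condition says exactly that $f_0$ is the identity. We combine the
functions into one by setting $f_i(y)=F(y-2i-2)$; the sets $I-2i-2$ are pairwise
disjoint subsets of $K_{<0}$. The conditions then become finitely many
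requirements $F(S')\subseteq T'$, where $S'$ is a non-empty semilinear relation
on $K_{<0}$ and $T'$ is a semilinear relation on $I$. Let $S$ and $T$ be the
Cartesian products of the sets $S'$ and $T'$, respectively.

For the last assertion, replace $F$ by $\min(F,1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

For semilinear $S\subseteq K_{<0}^n$ and $T\subseteq K_{\geq0}^n$, let
$\Gamma(S,T)$ consist of the penalties of the following five relations on $K$:
\begin{gather*}
P_1:=\{1\},\qquad P_2:=\{(x,y,z)\mid x,y\geq0\text{ and }x+y=z\},\\
P_3:=\{(x,y,z,u)\mid x+y=z\text{ or }u\geq0\},\qquad E,\qquad S\cup T.
\end{gather*}

\begin{lemma}\label{lem:line}
A map $g\colon K\to K$ other than the identity preserves these five relations
if, and only if, it fixes $K_{\geq0}$ pointwise, $g(K)\subseteq K_{\geq0}$, and
$g(S)\subseteq T$.
\end{lemma}

\begin{proof}
Sufficiency is immediate. Suppose that $g$ preserves the relations. On
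$K_{\geq0}$ it is additive and non-negative, hence non-decreasing. Since
$g(1)=1$, it fixes $K_{\geq0}$ pointwise. If $g(u)<0$ for some $u$, then $P_3$
makes $g$ additive on all of $K$, so that $g$ is the identity. Otherwise
$g(K)\subseteq K_{\geq0}$, and preservation of $S\cup T$ gives
$g(S)\subseteq T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Theorem~\ref{thm:sv}, $\rho\notin\lexpr(\Gamma)$ means that there are
finitely many operations and real weights forming a weighting that improves
$\Gamma$ but not $\rho$. Over $\Q$ these data are coded by one real, and the
condition on them is arithmetical. Over $\R$ they are coded by one set of reals,
and the condition quantifies only over reals and integers. This proves the upper
bounds.

Given an existential second-order sentence $\Phi$, compute $S$ and $T$ by
Lemma~\ref{lem:normal}. Put $\Gamma:=\Gamma(S,T)$ and $\rho:=\chi_{K_{<0}}$. If
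$\Phi$ is false in $K$, then by Lemma~\ref{lem:line} only the identity preserves
the five relations. Lemma~\ref{lem:rigid} then gives $\rho\in\lexpr(\Gamma)$. If
$\Phi$ is true, extend the map $F$ from Lemma~\ref{lem:normal} by the identity
on $K_{\geq0}$ to a map $g$. By Lemma~\ref{lem:line},
$\delta_g-\delta_{\mathrm{id}}\in\wpol(\Gamma)$. Since
$\rho(g(-1))=1>0=\rho(-1)$, we have $\rho\notin\lexpr(\Gamma)$. Hardness now
follows from Remark~\ref{rem:eso}.
\end{proof}

The same construction gives a small example on the real line.

\begin{proposition}\label{prop:five}
The language $\Gamma:=\Gamma(S_{\mathrm{CH}},T_{\mathrm{CH}})$ over $\R$
satisfies $\lexpr(\Gamma)=\clo\Gamma$ if, and only if, CH holds.
\end{proposition}

\begin{proof}
Suppose that CH fails. Lemmas~\ref{lem:ch}, \ref{lem:line}, and~\ref{lem:rigid}
give $\lexpr(\Gamma)=\wrel_\R$. On any finite set containing $-1$, consider a
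map that fixes the non-negative elements and sends the negative ones injectively
into $\N$, with $-1\mapsto0$. It preserves the five relations. Hence
$\rho(0)\leq\rho(-1)$ for all unary $\rho\in\clo\Gamma$, and so
$\clo\Gamma\neq\wrel_\R$.

Suppose that CH holds. Let $\cR$ consist of the relations definable from the
five given ones by conjunction, disjunction, and existential quantification. We
apply Proposition~\ref{prop:crit}(2). Condition~(H2) is clear.

For~(H1), we first note that every $U\in\cR$ is the zero set of an $\N$-valued
function $\phi\in\langle\Gamma\rangle$. Conjunction corresponds to addition, and
existential quantification to minimisation. The union of non-empty relations
$U'$ and $U''$ is defined without disjunction by
\[
\exists x',x''\ \Bigl(U'(x')\wedge U''(x'')\wedge
\bigwedge\nolimits_{i,j}E(x_i,x'_i,x_j,x''_j)\Bigr).
\]
If $U$ is empty, then $\chi_U$ is constant. Otherwise,
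\[
\chi_U(x)=\min_{x',y,z}\Bigl(\phi(x')+\chi_{P_1}(y)+\chi_{P_2}(z,z,z)
+\sum\nolimits_i\chi_E(x_i,x'_i,y,z)\Bigr).
\]
Indeed, the sum vanishes exactly when $y=1$, $z=0$, and $x=x'\in U$, and it
equals $1$ when $y=z=1$ and $x'\in U$. This proves~(H1).

Let $g\colon X\to\R$ be a finite $\cR$-map. The relations $P_1$ and $P_2$ define
every non-negative rational, and hence every closed interval with non-negative
rational endpoints. So $g$ fixes $X\cap\R_{\geq0}$. Let $J$ be any closed
interval with rational endpoints, and choose $N\in\N$ with
$J+N\subseteq\R_{\geq0}$. The formula $\exists y\in J+N\colon P_3(x,N,y,u)$
defines the relation ``$x\in J$ or $u\geq0$''. Thus, if $g$ takes a negative
value, then $g$ is the identity on $X$ and extends to the identity on $\R$.

Otherwise $g$ is non-negative and maps $S_{\mathrm{CH}}\cap X^4$ into
$T_{\mathrm{CH}}$. Take an $\N$-valued $F$ from Lemma~\ref{lem:ch} and an upper
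bound $M\geq0$ for $g$. Extend $g$ by the identity on $\R_{\geq0}$ and by
$M+1+F$ on $\R_{<0}\setminus X$. A tuple from $S_{\mathrm{CH}}$ with no entry in
$X$ is sent into $T_{\mathrm{CH}}$ by the choice of $F$. A tuple with entries
both inside and outside $X$ is sent there by the choice of $M$. By
Lemma~\ref{lem:line} the extension preserves the five relations, and hence all
of $\cR$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Fix $\Phi$, and let $S\subseteq\R_{<0}^n$ and $T\subseteq[0,1]^n$ be given by
Lemma~\ref{lem:normal}. Even when $\Phi$ is true, a finite map that sends $S$
into $T$ need not extend to a map $F$ as in that lemma. We therefore place a
copy of the problem on each of continuum many lines, and allow countably many
copies to be left unsolved. Every finite map can then be completed, while every
completion still solves some copy. To obtain tractability, we also allow all
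copies above some height to be contracted to a point.

\subsection{Folds}

From now on $D=\R^2$. For $p=(t,x)\in D$ put $x_p:=x$. The \emph{height} of $p$
is $h(p):=t$ if $0<t<1$, and $h(p):=1$ otherwise. Let
\[
A:=(0,1)\times\R_{<0},\qquad B:=(0,1)\times\R_{\geq0},
\]
and define
\begin{align*}
S_1&:=\{(p_1,\dots,p_n)\in A^n\mid h(p_1)=\dots=h(p_n)
      \text{ and }(x_{p_1},\dots,x_{p_n})\in S\},\\
T_1&:=\{(p_1,\dots,p_n)\in B^n\mid(x_{p_1},\dots,x_{p_n})\in T
      \text{ or }x_{p_i}>1\text{ for some }i\},\\
S_2&:=\{(p,q)\in A^2\mid h(p)\neq h(q)\},\\
T_2&:=\{(p,q)\in B^2\mid\min(x_p,x_q)\leq1\text{ or }|x_p-x_q|\geq1\}.
\end{align*}

\begin{definition}
Let $X\subseteq D$ and $0<c<1$. A map $g\colon X\to D$ is a \emph{fold at $c$}
if the following hold.
\begin{enumerate}
\item[(F1)] If $p\in X$ and $h(p)\geq c$, then $g(p)=(c,0)$.
\item[(F2)] If $p\in X$ and $h(p)<c$, then $g(p)\in B$ and $h(g(p))=h(p)$. If
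moreover $p\in B$, then $g(p)=p$.
\item[(F3)] For $j\in\{1,2\}$, every tuple in $S_j$ whose entries lie in $X$ and
have height less than $c$ is mapped into $T_j$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:extend}
\leavevmode
\begin{enumerate}
\item[(1)] A finite fold extends to a fold on every finite superset of its
domain.
\item[(2)] If $\Phi$ is true, then every finite fold extends to a total fold.
\item[(3)] If there is a total fold, then $\Phi$ is true.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (1) and (2) together. Let $g\colon X\to D$ be a finite fold at $c$, to
be extended to a set $Y$, where $Y$ is finite in~(1) and $Y=D$ in~(2).
Conditions (F1) and (F2) prescribe the extension everywhere except at the points
of $(Y\setminus X)\cap A$ of height less than $c$. Call these points \emph{new}.

Let $t_1,\dots,t_m$ be the distinct heights that occur in $Y$ in case~(1), and
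those that occur in $X$ in case~(2). Choose $M\geq1$ with $x_{g(p)}\leq M$ for
all $p\in X$. Send every new point of height $t_i$ to $(t_i,M+i)$. In case~(2),
choose $F\colon\R_{<0}\to[0,1]$ with $F(S)\subseteq T$, and send each remaining
new point $(t,x)$ to $(t,F(x))$.

It remains to check (F3) for tuples that have a new entry. If such a tuple lies
in $S_1$ and has height $t_i$, then one of its images has second coordinate
$M+i>1$. If it lies in $S_1$ and has any other height, then $F$ is applied to
all its entries. In both cases the image lies in $T_1$. Now consider such a pair
in $S_2$. If $F$ is applied to one of its entries, then that image has second
coordinate at most $1$. Otherwise one image has second coordinate $M+i$, while
that of the other is at most $M$ or equals $M+j$ with $j\neq i$. In both cases
the image lies in $T_2$.

(3) Let $g$ be a total fold at $c$. Call $t\in(0,c)$ \emph{exceptional} if
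$x_{g(p)}>1$ for some $p\in A$ of height $t$, and choose one such number
$x_{g(p)}$ for each exceptional $t$. By (F3) for $S_2$, the chosen numbers are
pairwise at distance at least $1$. So there are only countably many exceptional
heights, and we can pick a non-exceptional $t\in(0,c)$. Put $F(x):=x_{g(t,x)}$
for $x<0$. Then $0\leq F\leq1$, and (F3) for $S_1$ gives $F(S)\subseteq T$.
\end{proof}

\subsection{The Relations}

For $u,p\in D$ we write $u\sqsubseteq p$ if
\[
p\in(0,1)\times\{0\}\qquad\text{and}\qquad
\bigl(u=p\ \text{ or }\ h(u)<h(p)\bigr).
\]
This relation is antisymmetric, and $u\sqsubseteq p$ implies $h(u)\leq h(p)$. A
fold $g$ at $c$ takes its values in $B$ and satisfies $h(g(p))=\min(h(p),c)$.
For $u$ and $p$ in its domain we have
\begin{equation}\label{eq:escape}
h(p)\geq c\ \text{ or }\ u\sqsubseteq p
\quad\Longrightarrow\quad g(u)\sqsubseteq g(p).
\end{equation}
Indeed, if $h(p)\geq c$, then $g(p)=(c,0)$, and every other value of $g$ has
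smaller height. If $h(p)<c$ and $u\sqsubseteq p$, then $g(p)=p$, and either
$u=p$ or $h(g(u))\leq h(u)<h(p)$.

For $R\subseteq D^m$ put
\[
R^\flat:=\{(p_1,\dots,p_m,u_1,\dots,u_m)\mid(p_1,\dots,p_m)\in R
\text{ or }u_i\sqsubseteq p_i\text{ for some }i\}.
\]
We define eight families of relations, indexed by $\alpha\in\R^4$. Some of them
do not depend on $\alpha$.
\begin{align*}
R^1_\alpha&:=\emptyset\subseteq D,\qquad R^2_\alpha:=E,\qquad
R^3_\alpha:=\{p\mid h(p)\leq\alpha_1\},\\
R^4_\alpha&:=\{(p,u)\mid p\in[\alpha_1,\alpha_2]\times[\alpha_3,\alpha_4]
            \text{ or }u\in B\},\\
R^5_\alpha&:=\{p\mid h(p)\geq\alpha_1\}^\flat,\qquad
R^6_\alpha:=\{p\in B\mid\alpha_1\leq x_p\leq\alpha_2\}^\flat,\\
R^7_\alpha&:=(S_1\cup T_1)^\flat,\qquad R^8_\alpha:=(S_2\cup T_2)^\flat.
\end{align*}
Let $\cR:=\{R^i_\alpha\mid1\leq i\leq8,\ \alpha\in\Q^4\}$.

\begin{lemma}\label{lem:folds}
Every fold preserves $R^i_\alpha$ for all $i$ and all $\alpha\in\R^4$.
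Conversely, every finite or total $\cR$-map is a fold or the identity on its
domain.
\end{lemma}

\begin{proof}
Let $g$ be a fold at $c$. Every map preserves $R^1_\alpha$ and $R^2_\alpha$. The
map $g$ preserves $R^3_\alpha$ because it does not increase heights, and
$R^4_\alpha$ because its values lie in $B$. Each remaining relation has the form
$R^\flat$, and by (F2) and (F3) the map $g$ sends those tuples of $R$ whose
entries have height less than $c$ into $R$. All other tuples of $R^\flat$ are
sent into $R^\flat$ by~\eqref{eq:escape}.

Conversely, let $g\colon X\to D$ be an $\cR$-map, where $X$ is finite or $X=D$.
If $g(u)\notin B$ for some $u\in X$, then the relations $R^4_\alpha$ force
$g(p)$ to lie in every closed rational box containing $p$. In that case $g$ is
the identity on $X$. So assume that $g(X)\subseteq B$. The relations
$R^3_\alpha$ give $h(g(p))\leq h(p)$ for all $p\in X$.

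Call $p\in X$ \emph{high} if $g(u)\sqsubseteq g(p)$ for all $u\in X$, and
\emph{low} otherwise. Suppose that $R^\flat$ is one of the relations
$R^5_\alpha,\dots,R^8_\alpha$ in $\cR$, and that $(p_1,\dots,p_m)\in R$ has only
low entries. Choosing $u_i\in X$ with $g(u_i)\not\sqsubseteq g(p_i)$, we see
that $(g(p_1),\dots,g(p_m))\in R$. This has three consequences:
\begin{itemize}
\item every low $p$ satisfies $h(p)=h(g(p))<1$;
\item every low $p\in B$ satisfies $x_{g(p)}=x_p$, and hence $g(p)=p$;
\item every tuple in $S_j$ with only low entries is mapped into $T_j$, because
its image lies in $S_j\cup T_j$ and has its entries in $B$.
\end{itemize}

If there is no high point, then $X$ contains no point of height $1$. So $X$ is
finite, and $g$ is a fold at any $c\in(0,1)$ that exceeds all heights in $X$.

Otherwise, by antisymmetry, all high points have the same image. This image has
the form $(c,0)$ with $0<c<1$. Every high $p$ satisfies $h(p)\geq h(g(p))=c$.
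For a low $p$ we have $g(p)\sqsubseteq(c,0)$ and $g(p)\neq(c,0)$, so that
$h(p)=h(g(p))<c$. Thus the high points are exactly those of height at least $c$,
and $g$ is a fold at $c$.
\end{proof}

\subsection{The Cost Function}

To obtain a finite language, we store the index $\alpha$ in auxiliary points,
together with a switch. For $s=(s_0,\dots,s_5)\in D^6$ put
\[
\alpha(s):=(x_{s_1}-x_{s_5},\dots,x_{s_4}-x_{s_5}).
\]
Consider the following ten semilinear relations, where $1\leq i\leq8$ and $p$
ranges over tuples of the arity of $R^i_\alpha$:
\begin{align*}
Q_i&:=\{(p,s,v)\mid s\in B^6\text{ and }
       (x_{s_0}=0\text{ or }p\in R^i_{\alpha(s)})\}\\
   &\qquad\cup\{(p,s,v)\mid v\sqsubseteq s_j\text{ for some }j\},\\
Q_9&:=\{(s_1,v)\mid(s_1\in B\text{ and }x_{s_1}=1)\text{ or }v\sqsubseteq s_1\},\\
Q_{10}&:=\{(s_1,s_2,s_3,v)\mid s_1,s_2,s_3\in B
       \text{ and }x_{s_1}+x_{s_2}=x_{s_3}\}\\
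   &\qquad\cup\{(s_1,s_2,s_3,v)\mid v\sqsubseteq s_j\text{ for some }j\}.
\end{align*}
Let $\gamma$ be the sum of $h,\chi_{Q_1},\dots,\chi_{Q_{10}}$, applied to
pairwise disjoint sets of variables, and let $\Gamma:=\{\gamma\}$. The function
$\gamma$ is piecewise linear and can be computed from $\Phi$. Each $Q_i$
contains the constant tuples with entry $(c,0)$ for $0<c<1$. Hence each of the
eleven summands has infimum $0$, and therefore belongs to
$\langle\Gamma\rangle$.

\begin{lemma}\label{lem:hyp}
The language $\Gamma$ and the set $\cR$ satisfy (H1) and (H2).
\end{lemma}

\begin{proof}
For (H2), by Lemma~\ref{lem:folds} it suffices to consider a fold $g$ at $c$. It
does not increase $h$. Consider a tuple from some $Q_i$ with entries in the
domain of $g$. If $v\sqsubseteq s_j$ or $h(s_j)\geq c$ for some $j$, then the
image of the tuple lies in $Q_i$ by~\eqref{eq:escape}. Otherwise all $s_j$ lie
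in $B$ and are fixed by $g$. This settles $Q_9$ and $Q_{10}$. It also settles
$Q_1,\dots,Q_8$, because $g$ preserves $R^i_\alpha$ for every $\alpha\in\R^4$.

For (H1), let $U\subseteq D^r$ be defined by $\psi_1\vee\dots\vee\psi_m$, where
each $\psi_j$ is a finite conjunction of atoms in the variables
$p_1,\dots,p_r$. Let $\psi_0$ be the single atom $R^1_{(0,0,0,0)}(p_1)$, which
is always false. Fix a finite set $Z\subseteq D^r$. It suffices to express a
function that agrees with $\chi_U$ on $Z$.

For each occurrence in $\psi_0,\dots,\psi_m$ of an atom, with relation
$R^i_\alpha$, choose non-negative rationals $q_1,\dots,q_5$ such that
$\alpha=(q_1-q_5,\dots,q_4-q_5)$. We form a finite system $\Sigma$ of equations
of the types $y=1$ and $y+y'=y''$ in non-negative real unknowns. The unknowns
include \emph{switches} $z_0,\dots,z_m$ and five \emph{parameters} for each
occurrence of an atom. The system states exactly that $z_0+\dots+z_m=1$ and that
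the parameters have the chosen rational values. This can be written with further
unknowns for partial sums: a positive value $a/b$ is specified by equating a sum
of $b$ copies of $y$ with a sum of $a$ ones, and the value $0$ by $y+y=y$. Every
unknown occurs in some equation.

Introduce an auxiliary variable $s_y$, ranging over $D$, for each unknown $y$.
Choose $N\in\N$ such that $Nh(p_1)\geq1$ for all $p=(p_1,\dots,p_r)\in Z$. Let
$\phi(p,s)$ be the sum of the following terms:
\begin{itemize}
\item $Nh(s_y)$ for each unknown $y$;
\item $\chi_{Q_9}(s_y,p_1)$ for each equation $y=1$;
\item $\chi_{Q_{10}}(s_y,s_{y'},s_{y''},p_1)$ for each equation $y+y'=y''$;
\item $\chi_{Q_i}(p',s_{z_j},s_{y_1},\dots,s_{y_5},p_1)$ for each $j$ and each
occurrence of an atom $R^i_\alpha(p')$ in $\psi_j$, where $y_1,\dots,y_5$ are
the parameters of that occurrence.
\end{itemize}
Then $\rho(p):=\inf_s\phi(p,s)$ is non-negative and belongs to
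$\langle\Gamma\rangle$. Let $p\in Z$.

To see that $\rho(p)\leq\chi_U(p)$, fix $j\in\{0,\dots,m\}$ and take the
solution of $\Sigma$ in which $z_j=1$ and all other switches are $0$. Give $s_y$
the first coordinate $\eta\in(0,1)$, and let its second coordinate be the value
of $y$. The only penalties that can be non-zero belong to atoms of $\psi_j$ that
fail at $p$. Letting $\eta$ tend to $0$, we see that $\rho(p)$ is at most the
number of these atoms. The choice $j=0$ gives $\rho(p)\leq1$. If $p\in U$, then
a suitable $j$ gives $\rho(p)=0$.

To see that $\rho(p)\geq\chi_U(p)$, suppose that $\phi(p,s)<1$ for some $s$.
Then all penalties vanish. Moreover, $h(s_y)<1/N\leq h(p_1)$, and hence
$p_1\not\sqsubseteq s_y$, for every unknown $y$. It follows that the numbers
$x_{s_y}$ form a non-negative solution of $\Sigma$. Some switch $z_j$ is
non-zero in this solution, so all atoms of $\psi_j$ hold at $p$. Thus $j\neq0$
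and $p\in U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:hyp}, Proposition~\ref{prop:crit} applies to $\Gamma$ and
$\cR$. By Lemma~\ref{lem:folds}, the finite and the total $\cR$-maps are
identity maps or folds, and all such maps are $\cR$-maps.

(a) Lemma~\ref{lem:extend}(1) and Proposition~\ref{prop:crit}(1) give
$\clo\Gamma=\mon(\cR)$. Let $\rho\in\clo\Gamma$, and let $a$ be a tuple. For all
sufficiently small $c>0$, the constant map with value $(c,0)$ is a fold on the
entries of $a$, and so $\rho((c,0),\dots,(c,0))\leq\rho(a)$. This proves the
formula for $\inf\rho$.

Consequently, the infimum of an instance over $\Delta\subseteq\clo\Gamma$ is the
sum of the infima of the cost functions occurring in it. If $\Delta$ is finite
and piecewise linear, then these are finitely many fixed elements of
$\Q\cup\{-\infty\}$. Adding them up and comparing the result with the threshold
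solves $\vcsp(\Delta)$ in polynomial time.

(b) If $\Phi$ is true, then every finite $\cR$-map extends to a total one by
Lemma~\ref{lem:extend}(2). Proposition~\ref{prop:crit}(2) gives
$\lexpr(\Gamma)=\clo\Gamma$.

(c) If $\Phi$ is false, then the identity is the only total $\cR$-map by
Lemma~\ref{lem:extend}(3). By (H1) and Theorem~\ref{thm:sv} we have
$\chi_R\in\lexpr(\Gamma)$ for all $R\in\cR$. Lemma~\ref{lem:rigid} shows that
every weighted polymorphism of $\Gamma$ is zero and that
$\lexpr(\Gamma)=\wrel_D$. Finally, $\cut\notin\clo\Gamma$ by~(a), because $\cut$
has infimum $0$ and equals $1$ on constant pairs.
\end{proof}

\section*{Conclusion}

For finite piecewise linear languages over $\Q$ and $\R$, the characterisation
of $\imp(\wpol(\Gamma))$ by Schneider and Viola has the least possible logical
complexity. Already for one cost function over $\R^2$, its agreement with the
closure of the expressive power can be equivalent to any prescribed existential
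second-order sentence. The same is true of the ability of weighted polymorphisms
to tell a tractable language from an NP-hard one.

Two questions remain. On the real line, Proposition~\ref{prop:five} handles CH
only and makes no claim of tractability; we do not know whether
Theorem~\ref{thm:main} has a full analogue there. For continuous piecewise
linear languages, we do not know whether the bound in
Proposition~\ref{prop:cont} is tight.

\begin{thebibliography}{99}

\bibitem{CCCJZ}
D.~A. Cohen, M.~C. Cooper, P.~Creed, P.~G. Jeavons, and S.~\v{Z}ivn\'y.
An algebraic theory of complexity for discrete optimization.
\emph{SIAM Journal on Computing}, 42(5), 2013.

\bibitem{FZ}
P.~Fulla and S.~\v{Z}ivn\'y.
A Galois connection for weighted (relational) clones of infinite size.
\emph{ACM Transactions on Computation Theory}, 8(3), 2016. arXiv:1502.05086.

\bibitem{TZ}
J.~Thapper and S.~\v{Z}ivn\'y.
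The complexity of finite-valued CSPs.
\emph{Journal of the ACM}, 63(4), 2016. arXiv:1210.2987.

\bibitem{SV}
F.~M. Schneider and C.~Viola.
An application of Farkas' lemma to finite-valued constraint satisfaction
problems over infinite domains. arXiv:2208.04912, 2022.

\bibitem{BMV}
M.~Bodirsky, M.~Mamino, and C.~Viola.
Submodular functions and valued constraint satisfaction problems over infinite
domains. In \emph{Proceedings of CSL}, 2018. arXiv:1804.01710.

\bibitem{BHM}
M.~Bodirsky, M.~Hils, and B.~Martin.
On the scope of the universal-algebraic approach to constraint satisfaction.
\emph{Logical Methods in Computer Science}, 8(3), 2012. arXiv:0909.5097.

\bibitem{KLOT}
B.~Klin, S.~Lasota, J.~Ochremiak, and S.~Toru\'nczyk.
Homomorphism problems for first-order definable structures.
In \emph{Proceedings of FSTTCS}, 2016.

\bibitem{EK}
P.~Erd\H{o}s and S.~Kakutani.
On non-denumerable graphs.
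\emph{Bulletin of the American Mathematical Society}, 49:457--461, 1943.

\bibitem{BSL}
M.~Bodirsky, \v{Z}.~Semani\v{s}inov\'a, and C.~Lutz.
The complexity of resilience problems via valued constraint satisfaction.
arXiv:2309.15654. Conference version in \emph{Proceedings of LICS}, 2024.

\bibitem{BBS}
M.~Bodirsky, \'E.~Bonnet, and \v{Z}.~Semani\v{s}inov\'a.
A complexity dichotomy for temporal valued constraint satisfaction problems.
arXiv:2409.07285.

\bibitem{FG}
S.~Fenner and W.~Gasarch.
A statement in combinatorics that is independent of ZFC (an exposition).
arXiv preprint, 2012.

\bibitem{Jech}
T.~Jech. \emph{Set Theory}. Third millennium edition, Springer, 2003.

\end{thebibliography}

\end{document}
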